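# A short complexity proof for first order potential reduction

Claude

*Autonomous unpublished manuscript*

## 1 The problem and its potential

This note concerns the problem

$$\begin{array}{rl} \min_x & f(x) \\ \text{s.t.} & x \geq 0 \end{array} \tag{1}$$

in the following setting.

**Assumptions I**

(A1) $f:\mathbb{R}^n\to\mathbb{R}$ is convex and differentiable.

(A2) The optimal value of (1) is zero, and $x^*\geq 0$ is a point with $f(x^*)=0$.

With (1) we associate the potential

$$\phi(x) = \rho \log f(x) - \sum_j \log x_j, \qquad x>0, \tag{2}$$

where $\log 0=-\infty$. Potentials of this kind go back to Karmarkar [4]; see [7] for a survey.

Skajaa [6] applied the proximal gradient (PG) algorithm to $\phi$. His main theorem states that, under the further assumptions (A3)–(A5) below, the algorithm reaches $f(x)\leq\epsilon$ in $\mathcal{O}(\lambda n^2M^2/\epsilon)$ iterations. Ye [8] later analyzed a different first order potential reduction method, over the simplex. The normalization (A2) is explicit in [8]. In [6] it is used without being listed, and Section 2.3 shows that the theorem requires it.

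We prove Skajaa's theorem, for the same algorithm and steplength, by evaluating one inequality at two points. The resulting bound is $\mathcal{O}(\lambda n^{3/2}M^2/\epsilon)$, with no hidden logarithmic factor.

## 2 Potential reduction by proximal gradient steps

### 2.1 The iteration

Write $e$ for the all-ones vector and $\|\cdot\|$ for the Euclidean norm. The PG-algorithm starts at $x^0=e$ and stops as soon as $f(x)\leq\epsilon$, so we may suppose that $f(e)>\epsilon>0$. Each iteration takes a gradient step on $\rho\log f$ and then a proximal step on the barrier:

$$x^+=\operatorname*{argmin}_{u>0}\left(-t\sum_j\log u_j+\frac12\Big\|u-x+t\rho\frac{\nabla f(x)}{f(x)}\Big\|^2\right). \tag{3}$$

For $t>0$ the minimizer exists, is unique and is positive. Setting the gradient in (3) to zero gives

$$\frac{[\nabla f(x)]_j}{f(x)}=\frac{x_j-x_j^+}{\rho t}+\frac{1}{\rho x_j^+},\qquad j=1,\dots,n. \tag{4}$$

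We need nothing else about the iteration.

### 2.2 Complexity of the PG-algorithm

Put $\mathcal{L}_e=\{x>0:\ \phi(x)\leq\phi(e)\}$. The remaining hypotheses are those of [6].

**Assumptions II**

(A3) $\rho\geq n+\sqrt n$.

(A4) There is an $M$ with $\|x\|_\infty\leq M$ and $\|\nabla f(x)\|_\infty\leq M$ on $\mathcal{L}_e$.

(A5) There is a $\lambda\geq1$ with $f(x+d)-f(x)\leq\nabla f(x)^Td+\lambda\|d\|^2$ for all $x\in\mathcal{L}_e$ and all $d$.

The first lemma adapts the usual three-point inequality for proximal gradient steps, see e.g. [2].

**Lemma 1.** *Let $t=\epsilon/(2\rho\lambda)$, and let $x\in\mathcal{L}_e$ satisfy $f(x)\geq\epsilon$. Then for every $u\geq0$,*

$$\frac{f(x^+)-f(u)}{f(x)}+\frac1\rho\sum_j\left(\frac{u_j}{x_j^+}-1\right)\leq\frac\lambda\epsilon\left(\|x-u\|^2-\|x^+-u\|^2\right). \tag{5}$$

*Proof.* Adding (A5), with $d=x^+-x$, to the convexity inequality $f(x)-f(u)\leq\nabla f(x)^T(x-u)$ gives

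$$f(x^+)-f(u)\leq\nabla f(x)^T(x^+-u)+\lambda\|x-x^+\|^2 .$$

Divide by $f(x)\geq\epsilon$ and insert (4), in which $1/(\rho t)=2\lambda/\epsilon$:

$$\frac{f(x^+)-f(u)}{f(x)}\leq\frac\lambda\epsilon\Big(2(x-x^+)^T(x^+-u)+\|x-x^+\|^2\Big)+\frac1\rho\sum_j\left(1-\frac{u_j}{x_j^+}\right).$$

The expression multiplying $\lambda/\epsilon$ equals $\|x-u\|^2-\|x^+-u\|^2$. $\square$

The second lemma expresses the initial data in terms of $M$.

**Lemma 2.** *We have $\|e-x^*\|^2\leq nM^2$ and $f(e)\leq nM^2$.*

*Proof.* For $0<\theta\leq1$, the point $z=\theta e+(1-\theta)x^*$ satisfies $z\geq\theta e$ and $f(z)\leq\theta f(e)$. Hence

$$\phi(z)\leq\phi(e)+(\rho-n)\log\theta\leq\phi(e),$$

so $z\in\mathcal{L}_e$. By (A4), taking $\theta=1$ and $\theta\to0$ shows that $e$ and $x^*$ both lie in $[0,M]^n$. Thus $\|e-x^*\|_\infty\leq M$, which gives the first bound. By convexity and (A4), also $f(e)\leq\nabla f(e)^T(e-x^*)\leq nM^2$. $\square$

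**Theorem 1.** *Assume* (A1)–(A5). *The PG-algorithm, started at $e$ with $t=\epsilon/(2\rho\lambda)$, finds an $x>0$ with $f(x)\leq\epsilon$ in at most $\lceil K\rceil$ iterations, where*

$$K=\frac{\rho}{\rho-n}\cdot\frac{2\lambda nM^2}{\epsilon}\ \leq\ \frac{2\lambda n(1+\sqrt n)M^2}{\epsilon}. \tag{6}$$

*In particular, $\mathcal{O}(\lambda n^2M^2/\epsilon)$ iterations suffice.*

*Proof.* Suppose that $f>\epsilon$ at each of $x^0,\dots,x^k$. Let $x,x^+$ be two consecutive points among these, with $x\in\mathcal{L}_e$. We use Lemma 1 twice, each time together with $\log r\leq r-1$.

Taking $u=x$ gives

$$\frac{\phi(x^+)-\phi(x)}{\rho}=\log\frac{f(x^+)}{f(x)}+\frac1\rho\sum_j\log\frac{x_j}{x_j^+}\ \overset{(5)}{\leq}\ 0 .$$

So $x^+\in\mathcal{L}_e$, and by induction Lemma 1 applies to all $k$ steps.

Taking $u=x^*$, and using $f(x^*)=0$ and $x_j^*/x_j^+\geq0$, gives

$$\log\frac{f(x^+)}{f(x)}+1-\frac n\rho\ \leq\ \frac{f(x^+)}{f(x)}-\frac n\rho\ \overset{(5)}{\leq}\ \frac\lambda\epsilon\left(\|x-x^*\|^2-\|x^+-x^*\|^2\right). \tag{7}$$

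Sum (7) over the $k$ steps. Both the logarithms and the distances telescope, so

$$k\left(1-\frac n\rho\right)\leq\log\frac{f(e)}{f(x^k)}+\frac\lambda\epsilon\|e-x^*\|^2<\frac{f(e)+\lambda\|e-x^*\|^2}{\epsilon}\leq\frac{2\lambda nM^2}{\epsilon}.$$

The last step uses Lemma 2 and $\lambda\geq1$. Hence $k<K$, and the algorithm stops by iteration $\lceil K\rceil$. The inequality in (6) holds because (A3) gives $\rho/(\rho-n)\leq1+\sqrt n$. $\square$

### 2.3 Assumptions and earlier arguments

**On (A2).** The second assumption in [6] reads $f>0$, while the derivation of inequality (12) there uses $f(x^*)=0$. Positivity alone is not enough: for $n=1$ and $\rho=2$, the function $f(x)=1+(x-1)^2$ meets every assumption listed in [6] and never falls below $1$. In general, the theorem can hold for all $\epsilon>0$ only if $\inf_{x\geq0}f(x)=0$.

Given the other assumptions, this necessary condition already implies (A2). Indeed, suppose that $u\geq0$ and $f(u)\leq(2^{1-n/\rho}-1)f(e)$, where the right-hand side is positive. Then $z=(e+u)/2$ satisfies $f(z)\leq2^{-n/\rho}f(e)$ and $z\geq e/2$. Hence $z\in\mathcal{L}_e$ and $u\leq2z\leq2Me$. Minimizing sequences are therefore bounded, and the infimum is attained by continuity.

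So (A2) costs no generality. The positivity in [6] has to be read as holding for $x>0$, which our assumptions allow but do not require.

**On the proof in [6].** That proof, the only earlier one we know of, bounds the decrease of $\phi$ in each step from below. It needs two descent lemmas for the gradient mapping, a lower bound on the scaled gradient of $\phi$, and a coordinatewise computation that transfers this bound to the gradient mapping. Its final count is

$$\frac{16\rho^2\lambda M^2}{\epsilon}\log\frac{f(e)}{\epsilon},$$

after which it takes $\rho=\mathcal{O}(n)$ and absorbs the logarithm into the $\mathcal{O}$-notation. Passing from a small value of $\phi$ to a small value of $f$ also requires a bound on $\sum_j\log x_j$.

In the proof above, $\phi$ only has to be nonincreasing, so none of these estimates is needed. Progress is measured instead by

$$\log f(x)+\frac{\lambda}{\epsilon}\|x-x^*\|^2,$$

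which by (7) drops by at least $1-n/\rho$ in every step before the last. The logarithm therefore enters the count additively, and $\rho$ needs no upper bound. We make no claim about the accelerated algorithm, whose complexity is left open in [6].

**On the ingredients.** Evaluating a three-point inequality at the current iterate and at a solution is the classical analysis of the PG-algorithm for convex objectives [2]; see [1] for telescoping proofs of this type. The bound $\sum_j(1-u_j/x_j^+)\leq n$ used in (7) is a basic property of the logarithmic barrier [5]. De Marchi, Malitsky and Taylor [3] use it in mirror descent to compare iterates directly with a solution on the boundary. The segment in Lemma 2 is also a standard device, see e.g. [3, Section 3.2]. What this note adds is the observation that these tools apply to the nonconvex potential (2), because the ratio $f(x^+)/f(x)$ in (5) dominates one plus a telescoping logarithm.
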